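# On the Best Possible Convergence Rate of Primal Exchange Schemes for Cooperative Distributed MPC

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how far the convergence bound of Groß and Stursberg for cooperative distributed model predictive control (DMPC) can be improved when only their coupling constants $c_1\ge\dots\ge c_{N_s}$ are known. We consider all schemes which solve local problems, exchange the solutions, and combine them linearly. Costs are quadratic, constraints are decoupled, and the subsystems may have any dimension. We first construct an example which limits the progress in $p$ communication rounds. This limit is attained exactly for unconstrained problems, and up to a factor of four in the exponent under constraints. We then count individual transmissions. If all $c_i\ge4$, relative accuracy $\epsilon\le1/4$ takes $\Theta\big((\sum_{i\ge2}c_i^{1/3})^{3/2}\ln(1/\epsilon)\big)$ transmissions in the worst case. The lower bound holds for every triggering rule, even one that knows the entire problem, and a state-independent random schedule attains it in expectation.**

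## I. INTRODUCTION

In cooperative DMPC, the subsystems of a plant have to agree on their inputs within one sampling interval. Latency limits the number of communication rounds, while bandwidth and energy limit the number of individual transmissions. It is therefore useful to know how much of each resource a given strength of coupling demands.

The Jacobi iteration of [2], [3] lets all subsystems optimize in parallel and averages the results. Groß and Stursberg [1] assign a coupling constant $c_i\ge1$ to each subsystem. For weights proportional to $\sqrt{c_i}$, they bound the contraction of the cost gap per round by

$$\bar\beta=1-\tfrac14\Big(\sum\nolimits_i\sqrt{c_i}\Big)^{-2}.\tag{1}$$

They also suggest event-based communication as a way to save transmissions, an approach pursued in [4]. A linear rate for a related parallel method is given in [5]. Faster rates are available from accelerated coordinate methods [6]–[8].

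Lower bounds are known for linear equations and gradient methods [9], [10], communication rounds [11], finite sums [12], and block methods with independently sampled blocks [13] or arbitrary block sequences [14]. They are stated in terms of quantities such as smoothness and strong convexity constants. Prescribing every $c_i$ is more restrictive than prescribing the condition number which these constants imply, so those bounds do not transfer. To our knowledge, the best rate for given $c_i$ has not been determined for either resource.

This paper answers both questions for the schemes defined in Section II. For unconstrained problems, the best worst-case cost reduction in $p$ rounds is exactly $\cosh^{-2}\big(p\ln\frac{\chi+1}{\chi-1}\big)$. The constant $\chi$ differs from $\sum_i(\sqrt{c_i}-1/\sqrt{c_i})$ by at most the larger of 2 and the largest summand. For transmissions, provided the $c_i$ are bounded away from one, the square roots in (1) give way to cube roots. The upper bounds use known methods with new parameters. The main contributions are the two hard problems, a chain and a tree.

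## II. PROBLEM FORMULATION

Let $\mathcal N=\{1,\dots,N_s\}$ with $N_s\ge2$, and fix a time step. After the states are eliminated as in [1], the MPC problem reads

$$\min_{u\in U}V(u)=u^THu-2b^Tu+\text{const},\qquad U=U^1\times\dots\times U^{N_s}.$$

Here $H\succ0$, the input sequence of subsystem $i$ is $u^i$, and each $U^i$ is nonempty, closed and convex. The optimizer is $u^*$, and $V_d(u):=V(u)-V(u^*)$. Optimality gives $V_d(u)\ge\|u-u^*\|_H^2$, with equality in the unconstrained case.

Let $H^i$ be the $i$-th diagonal block of $H$, and let $\|d^i\|_i^2:=(d^i)^TH^id^i$. The Schur complement condition [1, (12)], which defines the coupling constants, is equivalent to

$$\|d^i\|_i^2\le c_i\|d\|_H^2\qquad\text{for all }d\text{ and all }i\in\mathcal N.\tag{2}$$

We denote by $\mathcal P(c)$ the class of all problems, of any dimension, which satisfy (2). The subsystems are ordered such that $c_1\ge\dots\ge c_{N_s}\ge1$. We assume $c_2>1$, since otherwise $H$ is block diagonal.

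### A. Primal Exchange Schemes

Given $u_0\in U$, let $S^i$ be the span of $u_0^i$ and all vectors sent so far by subsystem $i$, and let $S:=S^1\times\dots\times S^{N_s}$. In a *transmission*, subsystem $i$ picks $y\in S$, $z^i\in S^i$ and $\tau>0$, and broadcasts

$$\rho^i(y,z^i,\tau):=\arg\min_{v\in U^i}\ \nabla_iV(y)^Tv+\tau\|v-z^i\|_i^2.\tag{3}$$

For $z^i=y^i$ and $\tau=1$, this is the local problem of [1]. In a *round*, any set of subsystems transmits simultaneously, using the space $S$ from before the round. A *scheme* performs a sequence of rounds and returns a point of $S\cap U$.

All choices may be random and may depend on the complete problem data, including $u^*$. The definition thus covers the Jacobi iteration with fixed or optimized weights, sequential updates, momentum, and greedy or event-based schedules. Only the span condition is imposed, as is common for lower bounds [10], [11].

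Call a coordinate *active* if some vector in $S$ is nonzero there. Call two distinct coordinates *adjacent* if the corresponding entry of $H$ is nonzero.

**Proposition 1** *Let $u_0=0$, let each $H^i$ be diagonal, and let each $U^i$ be a possibly unbounded box. A transmission of subsystem $i$ can only activate coordinates of $i$ which lie in the support of $b$ or are adjacent to an active coordinate.*

*Proof:* Problem (3) separates over the coordinates. At any other inactive coordinate of $i$, both $\nabla_iV(y)$ and $z^i$ vanish, so the minimizer is zero there. ∎

Our lower bounds use only this property. They therefore remain valid if one transmission may carry arbitrarily many solutions of (3). The hard problems are unconstrained and have $u_0=0$. The Appendix turns each into a DMPC problem with integrator dynamics, box constraints and any horizon, which belongs to Case 2 of [1].

## III. CONVERGENCE RATE

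Let $\mathcal C$ be the set of symmetric $N_s\times N_s$ matrices $X$ with unit diagonal and $c_iX\succeq e_ie_i^T$ for all $i$. The latter conditions are equivalent to $X\succ0$ and $(X^{-1})_{ii}\le c_i$. Such relations between the diagonals of a matrix and its inverse were studied by Fiedler [15]. The set $\mathcal C$ is compact, and we define

$$\chi^2:=\max_{X,Y\in\mathcal C,\ v\ne0}\frac{v^TXv}{v^TYv},\qquad\omega:=\ln\frac{\chi+1}{\chi-1}.\tag{4}$$

Since $c_2>1$, the set $\mathcal C$ contains more than the identity, and $\chi>1$. Note that $\cosh\omega=(\chi^2+1)/(\chi^2-1)$. The next result shows that a single scaling gives the whole class a condition number of at most $\chi^2$.

**Proposition 2** *There exist $\sigma_i>0$, depending only on $c$, such that every problem in $\mathcal P(c)$ satisfies*

$$\sum\nolimits_i\sigma_i\|d^i\|_i^2\le\|d\|_H^2\le\chi^2\sum\nolimits_i\sigma_i\|d^i\|_i^2\qquad\text{for all }d.\tag{5}$$

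*Proof:* For $y\in\mathbb R^{N_s}_{\ge0}$, let $\phi_+(y)$ and $\phi_-(y)$ be the maximum and minimum of $\sqrt y^{\,T}X\sqrt y$ over $X\in\mathcal C$, with roots taken entrywise. Given $H$ and $d$, write $d^i=\sqrt{y_i}\,g^i$ with $\|g^i\|_i=1$. By (2), the Gram matrix of the block vectors $g^i$ in the $H$-inner product belongs to $\mathcal C$. Hence

$$\phi_-(y)\le\|d\|_H^2\le\phi_+(y).\tag{6}$$

The direct sum of two matrices in $\mathcal C$ satisfies (2) if subsystem $i$ owns the $i$-th coordinate of both. Applying (6) to it shows that $\phi_+$ is superadditive and $\phi_-$ is subadditive. Both are positively homogeneous, so $\phi_+$ is concave and $\phi_-$ is convex.

By (4), $\chi^{-2}\phi_+\le\phi_-$. The separation theorem yields an affine function between these two functions on the unit simplex, where it can be written as $\sum_i\sigma_iy_i$. At the vertices $\phi_\pm=1$, so $\sigma_i\ge\chi^{-2}$. Homogeneity and (6) give (5). ∎

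**Theorem 1** *Let $p\ge1$.*

*(a) There is a problem in $\mathcal P(c)$, with $p+1$ coordinates per subsystem, on which every scheme with $p$ rounds returns a point $u$ with*

$$V_d(u)\ge\cosh^{-2}(p\omega)\,V_d(u_0)>0.$$

*(b) There is a scheme with $p$ rounds which achieves $V_d(u)\le\cosh^{-2}(p\omega)\,V_d(u_0)$ on every unconstrained problem in $\mathcal P(c)$.*

*Proof:* (a) Choose maximizers in (4), so that $Xv=\chi^2Yv$ and $v^TYv=1$. The variable consists of levels $u(0),\dots,u(p)\in\mathbb R^{N_s}$, and subsystem $i$ owns entry $i$ of each level. Define

$$\|u\|_H^2:=\sum_{l=1}^p\Big(\|u(l-1)-u(l)\|_X^2+\|u(l-1)+u(l)\|_Y^2\Big).$$

Since $X$ and $Y$ have unit diagonal,

$$\|u^i\|_i^2=\sum_{l=1}^p\Big((u^i(l-1)-u^i(l))^2+(u^i(l-1)+u^i(l))^2\Big).$$

The cross terms cancel, so $H^i$ is diagonal. Condition (2) follows term by term from $X,Y\in\mathcal C$.

For a vector of the form $u(l)=f_lv$ with scalars $f_l$,

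$$(Hu)(l)=(\chi^2-1)\sum_{l'}(f_l\cosh\omega-f_{l'})\,Yv,$$

where $l'$ ranges over the neighbors of $l$ in $\{0,\dots,p\}$. Set $u^*(l):=\cosh((p-l)\omega)\,v$ and $b:=Hu^*$. Then $b$ vanishes on the levels $1,\dots,p$, and

$$b(0)=\eta Yv,\qquad\eta:=(\chi^2-1)\sinh\omega\,\sinh(p\omega)>0.$$

By symmetry, the reflected vector $\bar u(l):=u^*(p-l)$ has $(H\bar u)(p)=\eta Yv$, and $H\bar u$ vanishes on all other levels. In particular, $V_d(0)=\|u^*\|_H^2=\|\bar u\|_H^2=\eta\cosh(p\omega)$.

By Proposition 1, level $p$ is still inactive after $p$ rounds. The returned point therefore satisfies $(u^*-u)^TH\bar u=\eta$. The Cauchy–Schwarz inequality gives $V_d(u)\ge\eta/\cosh(p\omega)$, as claimed.

(b) Let $D:=\operatorname{blkdiag}(\sigma_iH^i)$. The matrix $D^{-1}H$ is self-adjoint in the $H$-inner product, and by (5) its spectrum lies in $[1,\chi^2]$. The round

$$u^i\leftarrow u^i+\frac{1}{\sigma_i\lambda}\big(\rho^i(u,u^i,1)-u^i\big),\qquad i\in\mathcal N,\tag{7}$$

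multiplies $u-u^*$ by $I-D^{-1}H/\lambda$. Let $\lambda$ run through the $p$ Chebyshev nodes of $[1,\chi^2]$. The resulting polynomial has modulus at most $1/\cosh(p\omega)$ on this interval. ∎

The next result makes $\chi$ explicit. Let $\gamma_i:=\sqrt{c_i}-1/\sqrt{c_i}$ and $\Gamma:=\sum_i\gamma_i$, and define $\bar\chi\ge1$ by

$$\bar\chi+1/\bar\chi=\Gamma+2/\sqrt{c_{N_s}}.$$

**Theorem 2** *It holds that $\Gamma-\gamma_1\le\chi\le\bar\chi<\Gamma+2$, and $\chi=\bar\chi$ if all $c_i$ are equal. Moreover, (5) holds with $\bar\chi$ in place of $\chi$ and $\sigma_i=1/(\bar\chi\sqrt{c_i})$.*

*Proof:* Let $C:=\operatorname{diag}(c_i)$, $X\in\mathcal C$ and $Z:=C^{1/4}XC^{1/4}$. Then $Z_{ii}=\sqrt{c_i}$ and $(Z^{-1})_{ii}\le\sqrt{c_i}$. Let $v$ be a unit eigenvector of $Z$ with eigenvalue $\lambda$. For $g=e_i-v_iv$, the inequality $(g^Tg)^2\le(g^TZg)(g^TZ^{-1}g)$ yields

$$(1-v_i^2)^2\le(\sqrt{c_i}-\lambda v_i^2)(\sqrt{c_i}-v_i^2/\lambda).\tag{8}$$

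Equivalently, $v_i^2(\lambda+1/\lambda)\le\gamma_i+2v_i^2/\sqrt{c_i}$. Summing over $i$ gives $\lambda\in[1/\bar\chi,\bar\chi]$, that is,

$$\bar\chi^{-1}C^{-1/2}\preceq X\preceq\bar\chi\,C^{-1/2}.$$

This proves $\chi\le\bar\chi$ and, by (6), the last claim.

If all $c_i$ are equal, (8) is an equality for $\lambda=\bar\chi$ and $v_i=N_s^{-1/2}$. Its last factor is positive, hence so is $\beta:=(\sqrt{c_1}-\bar\chi/N_s)/(1-1/N_s)$. The matrix $Z=\bar\chi vv^T+\beta(I-vv^T)$ and its inverse then both have diagonal $\sqrt{c_1}$. Taking $X=Z/\sqrt{c_1}$ and $Y=Z^{-1}/\sqrt{c_1}$ in (4) gives $\chi\ge\bar\chi$.

For general $c$, let $\kappa_i:=\sqrt{c_i-1}$ and $Z:=I+\kappa\kappa^T$. Let $\Delta$ be the diagonal part of $Z^{-1}$, with entries $\delta_i=1-\kappa_i^2/(1+\kappa^T\kappa)$. The matrices

$$X:=C^{-1/2}ZC^{-1/2},\qquad Y:=\Delta^{-1/2}Z^{-1}\Delta^{-1/2}$$

have unit diagonal, and their inverses have diagonal entries $c_i\delta_i\le c_i$. Thus $X,Y\in\mathcal C$. With $a:=C^{-1/2}\kappa$ we have $X\succeq aa^T$, and so

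$$\chi^2\ge a^TY^{-1}a\ge(a^T\Delta^{1/2}\kappa)^2=\Big(\sum\nolimits_i\gamma_i\sqrt{\delta_i}\Big)^2.$$

Finally, $\sqrt{\delta_i}\ge\delta_i$ and $\sum_i(1-\delta_i)\le1$ give $\chi\ge\Gamma-\gamma_1$. ∎

With these explicit $\sigma_i$, the weights in (7) are proportional to $\sqrt{c_i}$, as in [1], but they no longer sum to one. If $\Gamma$ is large compared with $\gamma_1$ and with 1, this proportion is thus asymptotically optimal among all schemes for unconstrained problems.

## IV. OPTIMIZED COMMUNICATION

### A. Time-Invariant Schedules

The update (7) may violate constraints. Algorithm 1 avoids this. It is a variant of the accelerated proximal coordinate method [6], with nonuniform sampling as in [7], [8], and we include its proof for completeness. In each iteration, a set $\mathcal I\subseteq\mathcal N$ is drawn independently, with $\Pr(i\in\mathcal I)=\pi_i$. Two settings are used:

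- *Parallel:* $\mathcal I=\mathcal N$, $\pi_i=1$, $\ell_i=\chi^2\sigma_i$ and $\theta=1/\chi$.
- *Sequential:* $|\mathcal I|=1$, $\pi_i=c_i^{1/3}/\bar s$, $\ell_i=1$ and $\theta=\bar s^{-3/2}$, where $\bar s:=\sum_{i\in\mathcal N}c_i^{1/3}$.

In both settings $t_i:=\theta/\pi_i\le1$.

**Algorithm 1:** One iteration, starting from $u=z=u_0$

1. Set $y:=(u+\theta z)/(1+\theta)$ and $\hat z:=(1-\theta)z+\theta y$, and draw $\mathcal I$.
2. Each $i\in\mathcal I$ transmits $z_+^i:=\rho^i(y,\hat z^i,\ell_it_i)$. For $i\notin\mathcal I$, set $z_+^i:=\hat z^i$.
3. Set $u_+^i:=y^i+t_i(z_+^i-\hat z^i)$ for all $i$.

**Theorem 3** *In both settings and for every problem in $\mathcal P(c)$, the iterates $u_p$ of Algorithm 1 are feasible and satisfy*

$$\mathbb E\,V_d(u_p)\le2(1-\theta)^pV_d(u_0).$$

*Proof:* Suppose that $u^i=t_iz^i+(1-t_i)v^i$ with $z^i,v^i\in U^i$, as is the case initially. Then $y,\hat z,z_+\in U$, and

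$$u_+^i=t_iz_+^i+(1-t_i)\,\frac{\theta(1+t_i)z^i+(1-t_i\theta)v^i}{1+\theta}$$

has the same form. This proves feasibility.

By (5) in the parallel setting and by (2) in the sequential setting,

$$\|d\|_*^2:=\sum\nolimits_i\ell_it_i^2\|d^i\|_i^2\le\|d\|_H^2.$$

Also, $\|d\|_H^2\le\sum_i\ell_i\|d^i\|_i^2$ whenever $d$ is supported on the blocks in $\mathcal I$. Write $\rho^i$ for $\rho^i(y,\hat z^i,\ell_it_i)$. Since $\pi_it_i=\theta$,

$$\mathbb EV(u_+)\le V(y)+\theta\sum\nolimits_i\Big(\nabla_iV(y)^T(\rho^i-\hat z^i)+\ell_it_i\|\rho^i-\hat z^i\|_i^2\Big),$$

$$\mathbb E\|z_+-u^*\|_*^2=\|\hat z-u^*\|_*^2+\theta\sum\nolimits_i\ell_it_i\Big(\|\rho^i-u^{*i}\|_i^2-\|\hat z^i-u^{*i}\|_i^2\Big).$$

The objective in (3) at $u^{*i}$ exceeds its minimum by at least $\ell_it_i\|\rho^i-u^{*i}\|_i^2$. Adding the two relations therefore gives

$$\mathbb E\big[V(u_+)+\|z_+-u^*\|_*^2\big]\le V(y)+\theta\nabla V(y)^T(u^*-\hat z)+\|\hat z-u^*\|_*^2.$$

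Because $\theta(u^*-\hat z)=\theta(u^*-y)+(1-\theta)(u-y)$, the first two terms on the right sum to at most $\theta V(u^*)-\theta\|y-u^*\|_H^2+(1-\theta)V(u)$. The last term is at most $(1-\theta)\|z-u^*\|_*^2+\theta\|y-u^*\|_H^2$. Hence $V_d(u)+\|z-u^*\|_*^2$ contracts by $1-\theta$ in expectation. Its initial value is at most $2V_d(u_0)$. ∎

Since $2\omega\le-4\ln(1-1/\chi)$, the parallel setting attains the exponent of Theorem 1 up to a factor of four, now under constraints.

In the sequential setting, the largest constant can be eliminated. Define

$$s:=\sum\nolimits_{i\ge2}c_i^{1/3}.$$

The triangle inequality and (2) give $\|d^1\|_1\le(1+\sum_{i\ge2}\sqrt{c_i})\|d\|_H$. We may thus lower $c_1$, if necessary, until $c_1^{1/3}\le1+s$, and then $\bar s\le3s$. Consequently,

$$\big\lceil(3s)^{3/2}\ln(2/\epsilon)\big\rceil\tag{9}$$

transmissions suffice for $\mathbb EV_d(u)\le\epsilon V_d(u_0)$.

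### B. Online Selection of Transmissions

One might expect to beat (9) by letting a subsystem transmit only when it has something useful to send. If the coordinates formed a single path, the schedule could simply follow that path. We prevent this by superposing all possible orders of the subsystems in a tree. The following bound shows that no schedule can follow most of these orders quickly. Its last step is the calculation behind the square-root rule for broadcast cycles [16].

**Proposition 3** *Fix a list of $T$ letters from $\{1,\dots,n\}$, and let $J_1,J_2,\dots$ be independent letters with $\Pr(J_l=j)=q_j$. Let $\Lambda$ be the expected number of $l\ge0$ for which $(J_1,\dots,J_l)$ is a subsequence of the list. Then*

$$\Lambda\le2(T+n)\Big(\sum\nolimits_j\sqrt{q_j}\Big)^{-2}.$$

*Proof:* Start at position 0 and match each successive letter at the earliest later position, for as long as this is possible. Let $\nu_t$ be the probability that position $t$ is visited. Then $\nu_0=1$ and $\Lambda=\sum_{t=0}^T\nu_t$.

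Let $h_j(t)$ be the last position up to $t$ which carries the letter $j$, or 0 if there is none. Consider the event that $t'$ is the last visited position up to $t$ and the next random letter is $j$. It has probability $\nu_{t'}q_j$ if $h_j(t)\le t'\le t$, and probability zero otherwise. Hence

$$1=\sum_jq_j\sum_{t'=h_j(t)}^t\nu_{t'}.$$

Multiply by $\nu_t$ and sum over $t$. If $j$ occurs $T_j$ times in the list, then $\{0,\dots,T\}$ splits into $T_j+1$ intervals, on each of which $h_j$ equals the left endpoint. An interval of total $\nu$-mass $g$ contributes at least $q_jg^2/2$. Two applications of the Cauchy–Schwarz inequality give

$$\Lambda\ge\frac{\Lambda^2}{2}\sum_j\frac{q_j}{T_j+1}\ge\frac{\Lambda^2}{2}\,\frac{(\sum_j\sqrt{q_j})^2}{T+n}.\qquad∎$$

**Theorem 4** *Let all $c_i\ge4$. For every integer $T\ge0$ there is a problem in $\mathcal P(c)$ on which every run of every scheme with at most $T$ transmissions returns a point $u$ with*

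$$V_d(u)\ge\tfrac12\exp\big(-725\,T/s^{3/2}\big)\,V_d(u_0)>0.\tag{10}$$

*Proof:* If $T\le N_s/2$, take scalar subsystems with $H=I$ and $b=\mathbf 1$. At least half of the coordinates stay inactive, which gives (10). Assume from now on that $T>N_s/2$.

*Construction.* Let $n:=\lfloor N_s/2\rfloor$, and let the letter $j\in\{1,\dots,n\}$ stand for the pair of subsystems $\{2j-1,2j\}$. If $N_s$ is odd, the last subsystem gets one decoupled coordinate with optimal value zero and is ignored. Define

$$a_j:=(c_{2j}/4)^{1/3}\ge1,\qquad A_1:=\sum\nolimits_ja_j,\qquad A_2:=\sum\nolimits_ja_j^2,$$

$$q_j:=a_j^2/A_2,\qquad\alpha:=2/\sqrt{A_1}\le2,\qquad\xi_j:=\alpha/a_j,\qquad L:=\lfloor8TA_2/A_1^2\rfloor.$$

Then $\bar\xi:=\sum_jq_j\xi_j=\alpha A_1/A_2$. Moreover, $L\ge8$ because $A_1^2\le nA_2$.

The coordinates are the words of length $1,\dots,L$. A word ending in $j$ belongs to subsystem $2j-1$ if its length is odd, and to subsystem $2j$ otherwise. Draw a random word $(J_1,\dots,J_L)$ as in Proposition 3, and write $u(l)$ for the entry of $u$ at $(J_1,\dots,J_l)$. Let $u(0)$ be an auxiliary scalar. All probabilities and expectations in this proof refer to the random word. Set

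$$R_1:=\xi_{J_1},\qquad R_l:=\max\{\xi_{J_{l-1}},\xi_{J_l}\}\quad(l\ge2),$$

$$\mu_l:=\mathbb E\Big[\frac{R_{l+1}}{1+R_{l+1}}\,\Big|\,J_1,\dots,J_l\Big]\quad(0\le l<L),\qquad\mu_L:=1.$$

The cost is $V(u):=\min_{u(0)}\{\mathcal E(u)-2u(0)\}$, where

$$\mathcal E(u):=\mathbb E\sum_{l=1}^L\frac{(u(l)-u(l-1))^2}{R_l}+\mathbb E\sum_{l=0}^L\mu_l\,u(l)^2.$$

Its quadratic part $\|u\|_H^2=\min_{u(0)}\mathcal E(u)$ is positive definite, and $b$ is supported on the words of length one. Two words are adjacent only if both have length one or one extends the other by a single letter. Adjacent words thus have different owners, and every $H^i$ is diagonal.

*Coupling constants.* Let $i\in\{2j-1,2j\}$, and let $\mathcal L$ be the set of lengths of the words owned by $i$. Evaluate $\mathcal E$ with $u(0)$ and all other blocks set to zero. Since $R_l\ge\xi_j$ and, for $l<L$, $R_{l+1}\ge\xi_j$ when $J_l=j$, we obtain

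$$\|u^i\|_i^2\le\mathbb E\sum_{l\in\mathcal L}\mathbf 1_{\{J_l=j\}}\Big(\frac2{\xi_j}+\mu_l\Big)u(l)^2.$$

Now let $u(0)$ and the other blocks be arbitrary. We use $u(l)^2\le2(u(l)-u(l-1))^2+2u(l-1)^2$, the bound $R_l\le\alpha$, and the independence of $J_l$ and $u(l-1)$. This gives

$$\|u^i\|_i^2\le\mathbb E\sum_{l\in\mathcal L}\Big(4a_j\frac{(u(l)-u(l-1))^2}{R_l}+\frac{4a_j^3}{\alpha A_2}u(l-1)^2+\mu_lu(l)^2\Big).\tag{11}$$

Because $\alpha^2A_1=4\ge1+\alpha$, it holds that $\mu_{l-1}\ge\bar\xi/(1+\alpha)\ge1/(\alpha A_2)$. Each term in (11) is therefore at most $4a_j^3$ times the corresponding term of $\mathcal E(u)$. No term of $\mathcal E(u)$ is used twice, since all lengths in $\mathcal L$ have the same parity. Thus $\|u^i\|_i^2\le c_{2j}\mathcal E(u)\le c_i\mathcal E(u)$, and minimizing over $u(0)$ proves (2).

*Optimizer.* Let $u^*(l):=\prod_{k=1}^l(1+R_k)^{-1}$, with $u^*(0)=1$. Then

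$$\frac{u^*(l)-u^*(l-1)}{R_l}=-u^*(l),\qquad\mu_lu^*(l)=u^*(l)-\mathbb E[u^*(l+1)\mid J_1,\dots,J_l],$$

where $u^*(L+1):=0$. Consequently, the symmetric bilinear form of $\mathcal E$, evaluated at $u^*$ and any $u$, telescopes to $u(0)$. It follows that $\mathcal E(u^*)=1$ and $\mathcal E(u)-2u(0)=\mathcal E(u-u^*)-1$. Hence $u^*$ is optimal, and

$$0<V_d(0)\le1,\qquad V_d(u)\ge\mathbb E\,(u(L)-u^*(L))^2.\tag{12}$$

*Progress of a scheme.* Fix a run, and list the letters of the transmitting subsystems in temporal order, breaking ties arbitrarily. By Proposition 1, a newly activated word ends in the current letter. In addition, it has length one, extends an active word by one letter, or is a prefix of an active word. By induction, every active word is a subsequence of the list.

Let $F$ be the event that $(J_1,\dots,J_L)$ is not a subsequence of the list. Outside $F$, all $L+1$ prefixes of this word are subsequences. Proposition 3 and $n\le T$ give

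$$1-\Pr(F)\le\frac{\Lambda}{L+1}\le\frac{4TA_2}{A_1^2(L+1)}\le\frac12.$$

On $F$, the returned point has $u(L)=0$. By (12), Jensen's inequality conditional on $F$, and $\mathbb ER_l\le2\bar\xi$,

$$V_d(u)\ge\mathbb E\big[\mathbf 1_Fe^{-2\sum_lR_l}\big]\ge\tfrac12e^{-8L\bar\xi}\ge\tfrac12e^{-128\,T/A_1^{3/2}}.$$

Finally, $c_{2j}\ge c_{2j+1}$ implies $A_1\ge4^{-1/3}s/2$. Thus $A_1^{3/2}\ge s^{3/2}/(4\sqrt2)$, and $512\sqrt2<725$ gives (10). ∎

By (9) and (10), if all $c_i\ge4$ and $\epsilon\le1/4$, the optimal worst-case number of transmissions is

$$\Theta\Big(\big(\textstyle\sum_{i\ge2}c_i^{1/3}\big)^{3/2}\ln(1/\epsilon)\Big).$$

The implied constants are absolute, and we have not optimized them.

### C. Weaker Coupling

For sufficiently many subsystems, the threshold 4 can be replaced by any number larger than one, at the cost of a constant factor.

**Theorem 5** *Let $m\ge1$ be an integer, let all $c_i\ge1+3/m$, and let $N_s\ge2m$. Then the conclusion of Theorem 4 holds with $s/(3m)$ in place of $s$.*

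*Proof:* Partition $\mathcal N$ into $G:=\lfloor N_s/m\rfloor\ge2$ groups of at least $m$ members, placing subsystem $g$ in group $g$ for $g\le G$. Then

$$\hat c_g:=1+\sum\nolimits_{i\text{ in group }g}(c_i-1)\ge\max\{4,c_g\}.$$

Take the problem $(H,b)$ of Theorem 4 for $G$ subsystems with constants $\max\{4,c_g\}$. Its value of $s$ is at least $\frac{G-1}{N_s-1}s\ge s/(3m)$. Rescale its coordinates such that $H^g=I$.

Give each member $i$ of group $g$ a copy of the coordinates of $g$. With $\vartheta_i:=(c_i-1)/(\hat c_g-1)$, the map $(\Phi u)^i:=\sqrt{\vartheta_i}\,u^g$ is an isometry. Set $\tilde b:=\Phi b$ and

$$\tilde H:=I+\Phi(H-I)\Phi^T,\qquad\text{so that}\qquad\tilde H^{-1}=I+\Phi(H^{-1}-I)\Phi^T.$$

Then $\tilde H^i=I$, and the $i$-th diagonal block of $\tilde H^{-1}$ is at most $(1+\vartheta_i(\hat c_g-1))I=c_iI$. This is (2).

Copies are adjacent only if the originals are. The cost gap at $\tilde u$ is at least $V_d(\Phi^T\tilde u)$, with equality at $\tilde u=0$. The proof of Theorem 4 therefore applies when every transmission is attributed to the sender's group. ∎

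### D. Discussion

Consider equal constants $c\ge4$, and omit the factor $\ln(1/\epsilon)$. The bound (1) certifies $\mathcal O(N_s^2c)$ rounds and $\mathcal O(N_s^3c)$ transmissions. The optimal values are $\Theta(N_s\sqrt c)$ and $\Theta(N_s^{3/2}\sqrt c)$.

If all subsystems transmit in every round, Theorem 1 forces $\Omega(N_s^2\sqrt c)$ transmissions. Selective communication thus saves a factor of order $\sqrt{N_s}$ in the worst case. A random schedule which ignores the state already obtains this saving. Event-based rules can improve it only by a constant factor, although they may do much better on particular problems.

The hard problems are densely coupled. Their dimension grows linearly with $p$ in Theorem 1 and up to exponentially with $T$ in Theorem 4. Some growth is unavoidable. If the minimizer over $S\cap U$ is not optimal, then some local problem at this point has a solution outside $S^i$. Hence a suitable scheme terminates after at most $\dim u$ transmissions.

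The cost in Algorithm 1 need not decrease in each iteration. Since all iterates are feasible, one can retain the best one, so that stopping early is never worse than applying the initial guess.

## V. NUMERICAL EXAMPLE

Table I evaluates the formulas above for $c_i=4$ and $\epsilon=10^{-6}$. No simulation is involved. Here $\chi+1/\chi=1.5N_s+1$, and the entries for Algorithm 1 are $\lceil\theta^{-1}\ln(2/\epsilon)\rceil$. The fifth column is the least worst-case number of transmissions for unconstrained problems when all subsystems transmit in every round. In the last two rows, the guarantee for the sequential setting lies below this limit, even though it also covers constraints.

TABLE I: Rounds and transmissions for relative accuracy $10^{-6}$.

| $N_s$ | Rounds, bound (1) | Rounds, optimum (Thm. 1) | Rounds, Alg. 1 parallel | Transmissions, full rounds | Transmissions, Alg. 1 sequential |
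|---|---|---|---|---|---|
| 2 | 878 | 14 | 55 | 28 | 83 |
| 10 | 22098 | 61 | 232 | 610 | 918 |
| 25 | 138149 | 147 | 559 | 3675 | 3628 |
| 100 | 2210475 | 574 | 2191 | 57400 | 29018 |

## VI. CONCLUSIONS AND FUTURE WORKS

The coupling constants of [1] were used to bound the performance of all primal exchange schemes. The best worst-case rate per round was determined exactly for unconstrained problems, and up to a factor of four in the exponent under constraints. For constants $c_i\ge4$, the number of transmissions was determined up to an absolute factor. It is governed by the sum of the cube roots of the constants, whatever triggering rule is used.

Three questions remain open: the exact rate per round under constraints, the number of transmissions when the $c_i$ tend to one as $N_s$ grows, and whether a single scheme can be optimal for both resources.

## APPENDIX

### A. Problem Transformation

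Let $(H,b)$ be one of the hard problems, and let $u^*=H^{-1}b$. Replace each coordinate by a scalar integrator $x_{k+1}=x_k+u_k$ with the same owner. In the MPC problem of [1], choose any horizon $N\ge2$, the weights $Q=R=P=H$, and the initial state $-u^*$.

A single integrator with unit weights, initial state $x$ and input sequence $v$ has cost $v^TKv+2xf^Tv+\text{const}$, where $K\succ0$ and $f\ne0$. The overall cost is therefore

$$\mathbf u^T(H\otimes K)\mathbf u-2(b\otimes f)^T\mathbf u+\text{const}.$$

Its minimizer is $u^*\otimes h$, with $h:=K^{-1}f$. Condition (2) is a matrix inequality and is preserved by the Kronecker product with $K$. Choose symmetric input, state and terminal boxes large enough that both $0$ and $u^*\otimes h$ are feasible.

Problem (3) separates over the integrators. Proposition 1 thus holds when a coordinate is read as the input sequence of one integrator. Projecting each of these sequences $K$-orthogonally onto $h$ maps $\mathbf u$ to a vector $u\otimes h$, where $u$ vanishes at every inactive integrator. The cost gap at $\mathbf u$ is at least $\|h\|_K^2\|u-u^*\|_H^2$, with equality at $\mathbf u=0$. All lower bounds therefore carry over unchanged.
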